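# Exactly truthful baselines in incentive-based demand response with quadratic utilities in a known range

Claude

*Autonomous unpublished manuscript*

## Abstract

Incentive-based demand response (DR) pays consumers for reductions below a baseline that only they know. In the contract of Vuelvas, Ruiz and Gruosso, a consumer reports a baseline and a reduced consumption and is called at random. The reported baseline is inflated at every positive probability of call. This paper keeps their two reports and their payment scheme, and lets the probability of call depend on the reports. Utilities are quadratic, with private baseline and curvature in known ranges. If the largest ideal reduction does not exceed the smallest baseline, an explicit rule makes the true baseline the unique optimal report, under any cap on the probability of call. The rule gives every consumer the largest gain possible among mechanisms that respect the cap and do not overpay in expectation. The ranges that admit exact truthfulness under these payments are also characterized. Called consumers generally depart from their ideal consumption, which is unavoidable with unchanged payments; a smaller rebate removes the departure. With modified payments and further range conditions, exact truthfulness extends to random baselines and to a class of non-quadratic utilities.

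## 1. Introduction

DR programs lower electricity consumption when supply is scarce. An incentive-based program pays for the difference between a baseline and the metered load. Since the baseline is counterfactual, participants can profit by inflating it (Chao, 2011).

Vuelvas, Ruiz and Gruosso (2018), hereafter VRG, limit this behavior by calling each consumer with a fixed probability $\rho$. Let $p$ be the energy price, $p_2$ the rebate price, $b$ the true baseline and $\gamma$ the curvature of the utility. Their Theorem 3 shows that the optimal baseline report is

$$
\hat b=b+\frac{\rho}{1-\rho}\,\frac{p_2}{\gamma}\qquad\text{if }\rho<\frac{p}{p+p_2},\tag{1}
$$

and is the largest allowed report above this threshold. Truthfulness therefore holds only in the limit where nobody is called.

Other self-reporting mechanisms have been studied. Muthirayan et al. (2020a) obtain exact truthfulness for piecewise linear utilities with a kink at the baseline. Their main mechanism selects consumers by reported marginal utility, and they leave general concave utilities open. Muthirayan et al. (2020b) treat quadratic utilities with random baselines. With their quadratic penalties, the expected inflation is at least that in (1). Satchidanandan et al. (2022) allow general costs, but use infinitely many repetitions, reports of full types and their distributions, and payments of Vickrey–Clarke–Groves type. Munif et al. (2026) study partial revelation through nonbinding messages when the curvature is known.

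The underlying economic ideas come from screening theory. Separating contracts that break even type by type go back to Rothschild and Stiglitz (1976) and Riley (1979). Quinzii and Rochet (1985) and Engers (1987) treat several private parameters, and Engers constructs a Pareto-dominant separating set. Screening by the probability of trade appears, for example, in Guerrieri et al. (2010). The rule below is a separating allocation in this tradition, although no theorem of those papers is used.

The contribution is as follows. Unless stated otherwise, utilities are those of VRG, with both parameters private and in known ranges.

- **Exact truthfulness.** If the largest ideal reduction $p_2/\gamma$ is at most the smallest baseline, the inflation in (1) is removed with the same reports and payments (Theorem 2). The probability of call need not be small.
- **Optimality.** Under the same condition, no mechanism that respects the same cap on calls and does not overpay in expectation gives any consumer a larger gain (Theorem 3).
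- **A sharp boundary.** A necessary and sufficient condition on the ranges is found for exact truthfulness under the VRG payments (Theorem 4).
- **Wider models.** With modified payments, the mean of a random baseline is reported exactly when the ideal reduction is at most half of the baseline (Theorem 5). Exactness also holds for convex, log-concave reduction costs of known shape, when curtailing the whole load is unprofitable (Theorem 6).

Section 2 gives the setting and Section 3 states the problem. Section 4 defines the contract, and Section 5 solves the consumer's problem. Sections 6–8 contain an example, a discussion and conclusions. The proofs are in the appendices.

## 2. Setting

The contract treats consumers separately, so one risk-neutral consumer is considered. The prices $p,p_2>0$ are given, consumption $q$ lies in $[0,q_{\max}]$, and $(\cdot)_+=\max(\cdot,0)$.

**Assumption 1.** As in VRG, the utility is $G(q)=(\gamma b+p)q-\gamma q^2/2$ for $q\le b+p/\gamma$ and is constant beyond that point. Here $b\ge0$, $\gamma>0$ and $b+p/\gamma<q_{\max}$.

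Without DR, the consumer maximizes $G(q)-pq$ and consumes $b$.

**Definition 1.** The *cost* of a reduction $y=b-q$ is the resulting loss in $G(q)-pq$:

$$
C(y)=\begin{cases}\gamma y^2/2,& y\ge -p/\gamma,\\ -py-p^2/(2\gamma),& y<-p/\gamma.\end{cases}
$$

Thus $0<C(y)\le\gamma y^2/2$ for $y\ne0$, and $C'(y)=\max\{\gamma y,-p\}$. Put

$$
d=p_2/\gamma,\qquad z=b-d.
$$

A consumer paid $p_2$ per unit of true reduction would consume $z_+$. This is called the *ideal consumption*, and $d$ is called the *ideal reduction*. The consumer's *type* is the private pair $(b,d)$.

**Assumption 2.** The aggregator knows that the type lies in $\Theta=[b_L,b_H]\times[d_L,d_H]$, where $0\le b_L<b_H$ and $0<d_L<d_H$.

No distribution on $\Theta$ is assumed. Write $z_0=b_L-d_L$.

## 3. Problem statement

The consumer reports a baseline $\hat b$ and a reduced consumption $\hat q$, with $0\le\hat q\le\hat b\le q_{\max}$.

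**Definition 2 (VRG payments).** An uncalled consumer pays $p\max\{\hat b,q\}$. A called consumer pays $pq-p_2(\hat b-q)_++p_2|q-\hat q|$.

Relative to nonparticipation, the gains when uncalled and called are

$$
H_0(q)=-p(\hat b-q)_+-C(b-q),
$$

$$
H_1(q)=p_2(\hat b-q)_+-p_2|q-\hat q|-C(b-q).
$$

A *call rule* assigns a probability $\rho(\hat b,\hat q)$ to each pair of reports. A *plan* $(\hat b,\hat q,q_0,q_1)$ consists of the reports and the consumptions when uncalled and called. It is *optimal* if each $q_r$ maximizes $H_r$ and the plan maximizes

$$
J=\rho(\hat b,\hat q)H_1(q_1)+\bigl(1-\rho(\hat b,\hat q)\bigr)H_0(q_0).\tag{2}
$$

The plan $(b,b,b,b)$ gives zero, so the optimal gain is nonnegative.

The inflation in (1) affects consumption as well as the report. Take a constant $\rho<p/(p+p_2)$ and $b\ge d$. By Corollary 2 of VRG, $q_0=b+\rho d/(1-\rho)$ and $q_1=b-d$. Expected consumption is then exactly $b$, so the aggregator pays for no net reduction. Correcting the reported number afterwards would not change this. The goal is therefore stated in terms of both reports and consumption.

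**Definition 3.** A plan is *exact* if $\hat b=q_0=b$, $\;q_1=\hat q<b$ and $\rho(\hat b,\hat q)>0$.

Under an exact plan no penalty is charged, and the aggregator pays exactly $p_2$ per unit of true reduction. The problem is to find a call rule under which the optimal plan of every type is exact.

## 4. Contract based on a report-dependent probability of call

The aggregator first announces the prices and the call rule. The contract then has two stages.

**Stage 1)** The consumer reports $\hat b$ and $\hat q$.

**Stage 2)** The consumer is called with probability $\rho(\hat b,\hat q)$, chooses a consumption and pays according to Definition 2.

Denote the offered reduction and the midpoint of the reports by

$$
x=\hat b-\hat q,\qquad m=(\hat b+\hat q)/2 .
$$

Fix any cap $\bar\rho\in(0,1]$.

**Definition 4.** For a nonincreasing function $u:\mathbb R\to(0,\infty)$, the *midpoint rule* with profile $u$ is

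$$
\rho(\hat b,\hat q)=\bar\rho\,\min\{1,\;u(m)/x\},\tag{3}
$$

with $\rho=\bar\rho$ when $x=0$.

Below the cap, the expected offered reduction $\rho x$ depends only on $m$. Moving the reports apart around a fixed midpoint therefore earns no extra expected rebate.

The profile of the main theorem is built from two functions of $v>0$:

$$
M(v)=\begin{cases}z_0+\dfrac v2+d_L\ln\dfrac{d_L}{v},& v\le d_L,\\[6pt] b_L-\dfrac v2,& v\ge d_L,\end{cases}
\qquad
Z(v)=\begin{cases}z_0+v-d_L+d_L\ln\dfrac{d_L}{v},& v\le d_L,\\[6pt] b_L-v,& v\ge d_L.\end{cases}
$$

Differentiation shows that both are strictly decreasing bijections from $(0,\infty)$ onto $\mathbb R$, and that $(vM(v))'=Z(v)$.

**Definition 5.** The rule $\rho^*$ is the midpoint rule with profile $u=M^{-1}$.

Finally, with $v=Z^{-1}(z)$, define

$$
\phi(z)=v\,(M(v)-z)=\begin{cases}v^2/2,& z\le z_0,\\ d_Lv-v^2/2,& z\ge z_0.\end{cases}\tag{4}
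$$

Then $\phi>0$ and $\phi'(z)=-v$.

## 5. Consumer's optimal choices

Problem (2) is treated backward in time.

### 5.1. Second stage of the consumer's decision

**Theorem 1.** *Under Assumption 1 and the VRG payments, $H_0(q)\le0$, with equality if and only if $\hat b\le b=q$. Moreover, for all reports and all $q$,*

$$
H_1(q)\le\gamma x\,(m-z)_+ .\tag{5}
$$

*If $x>0$ and $z<m<b$, equality holds in (5) if and only if $\hat b=b$ and $q=\hat q$.*

The proof is in Appendix A. For any midpoint in $(z,b)$, the gain per offered unit is thus largest at the true baseline. This holds for every $\gamma$, which is why the aggregator does not need to know it.

### 5.2. First stage of the consumer's decision

The next two results are proved in Appendix B.

**Proposition 1.** *Take Assumption 1, the VRG payments and a midpoint rule. Suppose that $u(m)(m-z)$ has a unique maximizer $m^*\in\mathbb R$, and that $x^*=2(b-m^*)$ satisfies $u(m^*)\le x^*\le b$. Then the optimal plan is unique and exact, with $\hat q=b-x^*$. Its expected reduction is $\bar\rho u(m^*)$ and its gain is $\bar\rho\gamma u(m^*)(m^*-z)$.*

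**Theorem 2 (main theorem).** *Take Assumptions 1 and 2 with $d_H\le b_L$, the VRG payments, and the rule $\rho^*$ with any $\bar\rho\in(0,1]$.*

*(i) Every type in $\Theta$ has a unique optimal plan, and it is exact. With $v=Z^{-1}(z)$,*

$$
\hat b^*=q_0^*=b,\qquad \hat q^*=q_1^*=b-v-2\min\{b-b_L,\;d-d_L\}.
$$

*The expected reduction is $\bar\rho v>0$ and the gain is $\bar\rho\gamma\phi(z)>0$.*

*(ii) Consider a consumer who satisfies Assumption 1 but lies outside $\Theta$. Any optimal plan whose probability of call is $\rho<p/(p+p_2)$ has $\hat b\le b+\rho d/(1-\rho)$.*

Part (i) replaces the asymptotic truthfulness in (1) by exact truthfulness, and the threshold $p/(p+p_2)$ plays no role in it. By part (ii), a wrong choice of ranges cannot make inflation worse than (1) at the same probability of call below that threshold.

### 5.3. Contract properties

**Corollary 1.** *Under the hypotheses of Theorem 2, participation is individually rational after the call is drawn: each type in $\Theta$ gains zero if uncalled and a positive amount if called.*

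To compare $\rho^*$ with other designs, arbitrary messages, payments and randomization are now allowed. A mechanism is described by the outcomes that a consumer can obtain from it.

**Definition 6.** A *mechanism* is a set of lotteries over pairs $(q,T)$, the same set for all types. Here $q\in[0,q_{\max}]$, and the integrable transfer $T$ is $pq$ minus the amount paid. Each type selects, measurably, a lottery maximizing $\mathbf E[T-C(b-q)]$. Let $V(b,d)$ be the maximum and let $R(b,d)=\mathbf E[b-q]$. The mechanism is *admissible* if every type in $\Theta$ has

$$
\mathbf E T\le p_2R,\qquad \mathbf P(q<b)\le\bar\rho .
$$

The first condition excludes overpayment in expectation. The second caps the probability of curtailment. The contract of Theorem 2 is admissible.

**Theorem 3.** *Under Assumptions 1 and 2, every admissible mechanism satisfies*

$$
V(b,d)\le\bar\rho\gamma\phi(b-d)\qquad\text{for all }(b,d)\in\Theta .
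$$

*Hence, if $d_H\le b_L$, the rule $\rho^*$ is best for all types at once. If an admissible mechanism also has $V\ge0$, then for all $(\beta,d)\in\Theta$,*

$$
\int_\beta^{b_H}R(b,d)\,db\le\bar\rho\,\phi(\beta-d).\tag{6}
$$

The proof is in Appendix C. For the contract of Theorem 2, the integral in (6) equals $\bar\rho[\phi(\beta-d)-\phi(b_H-d)]$. It misses the bound only by the endpoint term.

The next theorem determines when exactness is possible under the VRG payments. Its proof is in Appendix D.

**Theorem 4.** *Take Assumptions 1 and 2 and the VRG payments. A call rule under which every type in $\Theta$ has an exact optimal plan exists if and only if*

$$
\min\{b_H-b_L,\;d_H-d_L\}<b_L .\tag{7}
$$

*When (7) holds, it can be chosen as a midpoint rule with unique optimal plans.*

*Under any such rule, select an exact optimal plan for each type. For almost every $z$, all interior types with $b-d=z$ have the same midpoint $m$ and the same expected reduction $\rho x$. In particular, these plans cannot all have $q_1=z_+$.*

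Condition (7) holds for any range of curvatures if $b_H<2b_L$. It also holds for any range of baselines if $d_H\le b_L$.

### 5.4. Variants of the contract

By Theorem 4, the true baseline, the ideal consumption and the VRG payments cannot be had together. Theorem 2 keeps the first and the third. The other two pairs are also attainable, as shown in Appendix E.

**Proposition 2.** *Let $\lambda=d_L/2$.*

*(a) Take Assumptions 1 and 2 with $d_H\le b_L$. In Definition 2, replace the rebate $p_2(\hat b-q)_+$ by $p_2(m+\lambda-q)_+$, and use $\rho=\bar\rho\exp(-(m-b_L+d_H/2)_+/\lambda)$. The unique optimal plan is $\hat b=q_0=b$, $\hat q=q_1=b-d$. The gain is positive and the rebate is $p_2(d+d_L)/2\le p_2d$.*

*(b) Let $G$ be any continuous utility for which $G(q)-pq$ has a unique maximizer $b\ge b_L$, and let $C$ be the corresponding loss. Suppose that $S=\max_q\{p_2(b-q)-C(b-q)\}\ge p_2\lambda$. Use the VRG payments with $\rho=\bar\rho\exp(-(\hat b-b_L)_+/\lambda)$. In every optimal plan $\hat b\le b$, $q_0=b$, and $q_1=\hat q$ maximizes $G(q)-(p+p_2)q$.*

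Next, suppose the consumer's parameters form a random pair $(B,D)$ satisfying Assumption 1. The pair is independent of the call, and is learned after reporting and before consuming. Its distribution is private.

**Theorem 5.** *Suppose that $B\ge2D$ almost surely and that $(b,d)=(\mathbf EB,\mathbf ED)\in\Theta$. Let $\lambda=d_L/2$ and use the midpoint rule with*

$$
u(m)=d_L\exp\bigl(-(m-b_L+d_H-\lambda)/\lambda\bigr).
$$

*Every consumer pays $pq$, and a called consumer receives*

$$
p_2x+\sigma(\hat q-q),\qquad \sigma=\frac{2p_2x}{x+d_L}.
$$

*Then the unique optimal reports are $\hat b=\mathbf EB$ and $\hat q=b-2d+d_L$. They give $q_0=B$, $\mathbf Eq_1=\hat q$ and a positive expected gain. The expected transfer is $p_2$ times the expected true reduction.*

The proof is in Appendix F. Compared with Muthirayan et al. (2020b), one more number is reported. In return, the expected inflation is zero and uncalled consumers face no penalty.

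Finally, let $c$ be a known, continuously differentiable, strictly convex function on $[0,\infty)$. Assume that $c(0)=c'(0)=0$ and that $c'/c$ is strictly decreasing on $(0,\infty)$. Examples are $y^\alpha$ with $\alpha>1$, and $e^y-1-y$.

**Theorem 6.** *Suppose that $C(y)=\gamma c(y)$ for $y\ge0$ and $C(y)>0$ for $y<0$. Let $b\in[b_L,b_H]\subset(0,q_{\max}]$ and $\gamma\in[\gamma_L,\gamma_H]$ be private, with $\gamma_Lc(b_L)\ge p_2b_L$. Every consumer pays $pq$, and a called consumer receives $p_2x$ if $q\le\hat q$. For every $\bar\rho\in(0,1]$, there is a call rule bounded by $\bar\rho$ under which optimal plans exist, are all exact and have positive gain.*

Appendix G gives the rule explicitly.

## 6. Illustrative example

Take the data of VRG: $p=0.26$ and $p_2=0.3$ dollars per kWh, $b=8$ kWh, $\gamma=0.05$ and $q_{\max}=16$ kWh. Then $d=6$. Suppose the aggregator knows only that $b\in[7,9]$ and $d\in[5,7]$.

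Here $z=z_0=2$ and $v=5$. By Theorem 2, the consumer reports $(8,1)$ and is called with probability $5\bar\rho/7$. The table evaluates the closed forms for both contracts at equal probabilities of call. Energy is in kWh and transfers are in dollars.

| Probability | Rule | $\hat b$ | $q_0$ | $q_1$ | Expected reduction | Expected transfer |
|---|---|---|---|---|---|---|
| 0.1 | constant | 8.67 | 8.67 | 2 | 0 | 0.20 |
| 0.1 | $\rho^*$ | 8 | 8 | 1 | 0.70 | 0.21 |
| 0.4 | constant | 12 | 12 | 2 | 0 | 1.20 |
| 0.4 | $\rho^*$ | 8 | 8 | 1 | 2.80 | 0.84 |
| 0.7 | constant | 16 | 13.2 | 2 | 2.64 | 2.72 |
| 0.7 | $\rho^*$ | 8 | 8 | 1 | 4.90 | 1.47 |

## 7. Discussion

The contract of Theorem 2 asks for two energy quantities and uses the VRG bill. Only the lottery changes. The optimal reports do not depend on $\bar\rho$, so the aggregator can scale the program without affecting them.

Exactness has three costs. First, the aggregator needs ranges for the types, which VRG do not. Theorem 4 shows that this cannot be avoided under the same payments; for instance, (7) fails when $b_L=0$. Second, called consumption generally differs from the ideal one, unless the rebate is lowered as in Proposition 2(a). Third, consumers with large $z$ deliver little. For $z\ge z_0$, the equation $Z(v)=z$ gives

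$$
v\le d_Le^{-(z-z_0)/d_L},\qquad \phi(z)\le d_L^2e^{-(z-z_0)/d_L}.
$$

By (6), every admissible voluntary mechanism suffers this decay in integrated form. The contract is therefore best suited to customer classes whose baselines vary by no more than a few times $d_L$.

Theorem 3 concerns consumer gain and delivered reduction, and makes no claim about the aggregator's profit. Exactness for unrestricted concave utilities is not claimed either. For those, Proposition 2(b) excludes inflation under a lower bound on $S$, but allows under-reporting.

## 8. Conclusions

For quadratic consumers in known ranges satisfying (7), a report-dependent probability of call removes the baseline inflation of the VRG contract. When (7) fails, no call rule with the same payments is exact for all types. When $d_H\le b_L$, one explicit rule is best for every type among all admissible mechanisms. Events with several periods, between which load can be shifted, remain to be studied.

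## Appendix A. Proof of Theorem 1

Both terms of $H_0$ are nonpositive, and both vanish exactly when $\hat b\le b=q$.

If $q\ge m$, then $(\hat b-q)_+\le q-\hat q$, so $H_1(q)\le0$.

If $q<m$, put $s=2(m-q)$ and $t=\min\{x,s\}$. Checking the cases $q\le\hat q$ and $q\ge\hat q$ gives

$$
H_1(q)=p_2t-C(b-q).
$$

When $m\ge b$, one has $C(b-q)\ge0\ge\gamma t(b-m)$. When $m<b$, the inequality of arithmetic and geometric means gives

$$
C(b-q)=\frac\gamma2\Bigl(b-m+\frac s2\Bigr)^2\ge\gamma s(b-m)\ge\gamma t(b-m).
$$

Since $p_2=\gamma d$, in both cases $H_1(q)\le\gamma t(m-z)\le\gamma x(m-z)_+$.

If $x>0$ and $z<m<b$, the bound is positive. Equality then holds exactly when $t=x$, $s=t$ and $s/2=b-m$. These conditions say that $q=\hat q$ and $\hat b=b$. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 2

*Proposition 1.* Since $\rho x\le\bar\rho u(m)$, Theorem 1 gives, for every plan,

$$
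J\le\rho\gamma x(m-z)_+\le\bar\rho\gamma u(m)(m-z)_+\le\bar\rho\gamma u(m^*)(m^*-z).
$$

The last quantity is positive because $u>0$. Also $x^*>0$, so $z<m^*<b$. The plan $(b,b-x^*,b,b-x^*)$ is feasible because $x^*\le b$. It attains the bound because $x^*\ge u(m^*)$.

Conversely, equality forces $m=m^*$, $x>0$ and equality in (5). Hence $\hat b=b$ and $q_1=\hat q=b-x^*$. Theorem 1 then gives $q_0=b$. ∎

*Theorem 2(i).* Substituting $m=M(w)$ turns $u(m)(m-z)$ into $w(M(w)-z)$. Its derivative $Z(w)-z$ is strictly decreasing and vanishes at $w=v$. So the unique maximizer is $m^*=M(v)$, and the maximum is $\phi(z)$. It remains to check that $x^*=2d-2(M(v)-z)$ lies in $[v,b]$.

a) If $z\le z_0$, then $v=b_L-z$ and $M(v)-z=v/2$. Hence

$$
x^*=v+2(b-b_L)\ge v,\qquad b-x^*=b_L-d\ge0 .
$$

b) If $z\ge z_0$, then $v\le d_L$ and $M(v)-z=d_L-v/2$. Using $Z(v)=z$,

$$
x^*=v+2(d-d_L)\ge v,\qquad b-x^*=b_L-d+d_L\ln(d_L/v)\ge0 .
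$$

Since $z\le z_0$ is equivalent to $b-b_L\le d-d_L$, Proposition 1 gives the stated formulas.

*Theorem 2(ii).* Suppose that an optimal plan has $\rho<p/(p+p_2)$ and $\hat b>b+\rho d/(1-\rho)$. The function $H_0$ is nondecreasing up to $\hat b$ and decreasing afterwards, so its maximum is $-C(b-\hat b)<0$. As $J\ge0$, it follows that $H_1(q_1)>0$. By (5), $x>0$.

Lower $\hat b$ by a small $\varepsilon>0$, keep $\hat q$ and $q_1$, and reoptimize $q_0$. At the old probability, the gain increases by at least

$$
\varepsilon\bigl[(1-\rho)\min\{\gamma(\hat b-b),p\}-\rho p_2\bigr]+o(\varepsilon)>0 .
$$

Both $m$ and $x$ have decreased, so the probability (3) has not decreased. The called gain still exceeds the uncalled gain, so the change of probability does no harm. This contradicts optimality. ∎

## Appendix C. Proof of Theorem 3

The gain from a fixed lottery is continuously differentiable in the type. Its derivatives on $\Theta$ are bounded uniformly over lotteries, because $q$ is bounded. Hence $V$ is Lipschitz.

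Along any segment in $\Theta$, the derivative of $V$ equals almost everywhere that of the gain from the selected lottery. Indeed, their difference has a minimum at the selecting type. This is the usual envelope argument (Milgrom and Segal, 2002). With $y=b-q$, it gives, for fixed $d$ and almost every $b$,

$$
\partial_bV=-\mathbf E\,C'(y)\le-\gamma R.\tag{C.1}
$$

a) *Diagonals.* Fix $z$ and consider the types $(z+t,t)$, for which $\gamma=p_2/t$. The envelope identity and $\mathbf ET\le p_2\mathbf Ey$ give, almost everywhere,

$$
\frac{d}{dt}(tV)=V-\mathbf E\bigl[t\,\partial_yC-\gamma\,\partial_\gamma C\bigr]
\le\mathbf E\bigl[p_2y-C-t\,\partial_yC+\gamma\,\partial_\gamma C\bigr].
$$

The last integrand is $0$ for $y\ge-p/\gamma$, and is $(p+p_2)(y+p/\gamma)<0$ otherwise. So $V/\gamma$ is nonincreasing in $t$. Every diagonal starts on the edge $b=b_L$ or the edge $d=d_L$. It therefore suffices to prove $V/\gamma\le\bar\rho\phi(z)$ on these two edges.

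b) *The edge $b=b_L$.* The quantity $p_2y-C(y)$ is nonpositive for $y\le0$ and never exceeds $\gamma d^2/2$. Since $\mathbf P(y>0)\le\bar\rho$,

$$
V\le\bar\rho\gamma d^2/2=\bar\rho\gamma\phi(b_L-d).
$$

c) *The edge $d=d_L$.* Put $g(b)=V(b,d_L)/(\bar\rho\gamma)$, $\;g^*(b)=\phi(b-d_L)$ and $r=R/\bar\rho$. Suppose that $g(b)>g^*(b)$. Then $V>0$, so $R>0$. The Cauchy–Schwarz inequality gives

$$
\mathbf EC(y)\ge\frac\gamma2\,\mathbf E[y_+^2]\ge\frac{\gamma R^2}{2\bar\rho}.
$$

With $v=Z^{-1}(b-d_L)\le d_L$, it follows that

$$
d_Lr-r^2/2\ \ge\ g(b)\ >\ g^*(b)=d_Lv-v^2/2 .
$$

The function $w\mapsto d_Lw-w^2/2$ increases on $(-\infty,d_L]$, so $r>v$. By (C.1),

$$
(g-g^*)'\le-r+v<0
$$

almost everywhere on the set where $g>g^*$. The difference $g-g^*$ is Lipschitz, and it is nonpositive at $b_L$ by b). It can therefore never become positive. This proves the bound on $V$.

Finally, integrate (C.1) over $[\beta,b_H]$. If $V\ge0$, then $\gamma\int_\beta^{b_H}R\,db\le V(\beta,d)$, which gives (6). ∎

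## Appendix D. Proof of Theorem 4

Let $\omega$ denote the left side of (7).

*Sufficiency.* Choose $0<\varepsilon<d_L$ with $2\varepsilon\le b_L-\omega$, and take

$$
u(m)=2\varepsilon\exp\Bigl(-\frac{(m-b_L+\varepsilon)_+}{d_L-\varepsilon}\Bigr).
$$

The unique maximizer of $u(m)(m-z)$ is $m^*=\max\{b_L,z+d_L\}-\varepsilon$. Put $s=\min\{b-b_L,d-d_L\}\le\omega$. Then

$$
u(m^*)\le2\varepsilon\le x^*=2s+2\varepsilon\le s+b_L\le b,
$$

and Proposition 1 applies.

*Structure.* For each type $\theta=(b,d)$, select an exact optimal plan, with midpoint $m_\theta$ and expected reduction $f_\theta=\rho x>0$. Its gain divided by $\gamma$ is

$$
w(\theta)=f_\theta(m_\theta-z)\ge0 .
$$

Another type $\theta'=(b',d')$, with $z'=b'-d'$, can copy this whole plan. Its cost is at most $\gamma'y^2/2$, and $(b'-\hat q)^2-(b'-b)^2=2x(b'-m_\theta)$. Therefore

$$
w(\theta')\ge f_\theta(m_\theta-z')-\tfrac12(b'-b)^2
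=w(\theta)-f_\theta(z'-z)-\tfrac12(b'-b)^2 .\tag{D.1}
$$

If $z'=z$, exchanging the types gives $|w(\theta')-w(\theta)|\le(b'-b)^2/2$. So $w$ is constant on each diagonal, say $w=\psi(z)$. The function $\psi$ is Lipschitz because the optimal gain is, as in Appendix C.

At an interior type, apply (D.1) with $b'=b$ and $d'$ on either side of $d$. Whenever $\psi$ is differentiable at $z$, this gives

$$
f_\theta=-\psi'(z),\qquad m_\theta=z+\psi(z)/f_\theta .
$$

Both quantities depend only on $z$. The ideal consumption would give the midpoint $(b+z_+)/2$, which varies along the diagonal. This proves the last assertions of the theorem.

*Necessity.* Since $\psi\ge0$, $\psi'<0$ almost everywhere and $z_0<b_H-d_L$, one has $\psi(z_0)>0$.

Take a differentiability point $z\in(z_0,b_H-d_L)$, with common values $f$ and $m$. The interior types on this diagonal have

$$
z+d_L<b<\min\{b_H,z+d_H\}.
$$

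For each of them, $\rho\le1$ gives $2(b-m)\ge f$, and $\hat q\ge0$ gives $b\le2m$. Letting $b$ tend to the two endpoints yields

$$
\min\{b_H,z+d_H\}\le2m\le2(z+d_L)-f .
$$

In particular $m-z\le d_L$, so $f\ge\psi(z)/d_L$. Now let $z$ decrease to $z_0$ through differentiability points. The result is

$$
b_L+\omega\le2b_L-\psi(z_0)/d_L<2b_L ,
$$

which is (7). ∎

## Appendix E. Proof of Proposition 2

Part (b) is proved first. If $q>\hat b$, then $H_1(q)\le0$. Otherwise $H_1(q)\le p_2(\hat b-b)+S$, with equality exactly when $q=\hat q$ attains $S$. Since $H_0\le0$,

$$
J\le\bar\rho\,e^{-(\hat b-b_L)_+/\lambda}\,\bigl(p_2(\hat b-b)+S\bigr)_+ .
$$

The right side has a positive maximum, attained only at

$$
\hat b=\max\{b_L,\;b-S/p_2+\lambda\}\le b .
$$

Any $q$ attaining $S$ satisfies $q\le b-S/p_2<\hat b$, so it is a feasible report. Also $H_0(b)=0$. The bound is therefore attained, and its equality conditions give (b).

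In (a), $S=p_2d/2$ is attained only at $q=z\ge0$. The same argument gives

$$
J\le\bar\rho\,e^{-(m-b_L+d_H/2)_+/\lambda}\,p_2\,(m+\lambda-b+d/2)_+ .
$$

The right side has the unique maximizer $m=b-d/2$. Equality requires $q_1=\hat q=z$, and then $\hat b=2m-z=b$ and $q_0=b$. This plan attains the bound. Its rebate is $p_2(d/2+\lambda)$. ∎

## Appendix F. Proof of Theorem 5

An uncalled consumer chooses $q=B$ and gains zero. A called consumer who reduces by $y=B-q$ gains

$$
p_2x+\sigma(\hat q-B)+\sigma y-C(y)\le p_2x+\sigma(\hat q-B)+\frac{\sigma^2D}{2p_2},
$$

with equality exactly at $y=\sigma D/p_2$.

Put $\delta=x/2+\lambda$ and $A=m-z+\lambda$. Then $\sigma=p_2x/\delta$ and $\hat q=m-\delta+\lambda$. The expectation of the right side above is

$$
p_2x\Bigl(\frac A\delta-\frac{\lambda d}{\delta^2}\Bigr)\le p_2x\,\frac{A_+^2}{4\lambda d}.
$$

For $x,A>0$, equality holds exactly when $\delta=2\lambda d/A$. Since $\rho x\le\bar\rho u(m)$, the expected gain is at most

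$$
\bar\rho\,p_2\,u(m)\,\frac{A_+^2}{4\lambda d}.
$$

This expression has a positive maximum, attained only at $A=2\lambda$. Equality throughout therefore requires $m=z+\lambda$ and $\delta=d$. Equivalently, $\hat b=b$ and $x=2d-d_L$.

These reports attain the bound. They are feasible because $x<2d\le b$. Also $u(m)\le d_L\le x$, so $\rho x=\bar\rho u(m)$. The reduction $y=xD/d$ is feasible because $y<2D\le B$.

Finally, $\mathbf Ey=x$. Hence $\mathbf Eq_1=\hat q$, and the expected transfer when called is $p_2x$. ∎

## Appendix G. Proof of Theorem 6

Define

$$
h(x)=\int_0^x\frac{c(t)}{t\,c'(t)}\,dt,\qquad k(x)=x-h(x),\qquad a(x)=\frac{c(x)}x .
$$

By strict convexity the integrand lies in $(0,1)$. Thus $h$, $k$ and $a$ are strictly increasing, and each tends to $0$ at $0$.

The following inequality replaces that of arithmetic and geometric means. For $x,\xi>0$,

$$
c\bigl(k(\xi)+h(x)\bigr)\ge x\,a(\xi),\quad\text{with equality if and only if }x=\xi.\tag{G.1}
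$$

To prove it, put $L=c'/c$. Then

$$
\frac{d}{dx}\ln\frac{c(k(\xi)+h(x))}{x}=\frac1x\Bigl[\frac{L(k(\xi)+h(x))}{L(x)}-1\Bigr].
$$

Since $L$ is strictly decreasing, this derivative has the sign of $k(x)-k(\xi)$. The unique minimum is therefore at $x=\xi$, which proves (G.1).

Choose $\xi_0>0$ with $\gamma_Ha(2\xi_0)\le p_2/2$. Then $2\xi_0<b_L$. Put $\lambda=k(2\xi_0)-k(\xi_0)$ and use the rule

$$
\rho=\bar\rho\min\{1,u(\mu)/x\},\qquad \mu=\hat q+h(x),\qquad u(\mu)=\xi_0e^{-(\mu-h(b_L))/\lambda},
$$

with $\rho=\bar\rho$ when $x=0$.

An uncalled consumer chooses $b$. The best gain from given reports is thus $\rho\,[p_2x-\gamma c((b-\hat q)_+)]_+$, which is zero if $x=0$. For $x>0$, note that $b-\hat q=b-\mu+h(x)$ and distinguish three cases.

a) If $\mu\ge b$, the gain is at most $\bar\rho u(b)p_2$.

b) If $\mu\le b-k(b_L)$, then (G.1) with $\xi=b_L$ gives $\gamma c(b-\hat q)\ge\gamma x\,a(b_L)\ge p_2x$. The gain is zero.

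c) Otherwise $\mu=b-k(\xi)$ for some $\xi\in(0,b_L)$. By (G.1), the gain is at most $\bar\rho u(b)\Psi(\xi)$, where

$$
\Psi(\xi)=e^{k(\xi)/\lambda}\bigl(p_2-\gamma a(\xi)\bigr)_+ .
$$

Now $\Psi(2\xi_0)\ge(e/2)\,p_2e^{k(\xi_0)/\lambda}$. This exceeds $p_2$ and all values of $\Psi$ on $(0,\xi_0]$. Also $\Psi(b_L)=0$. So $\Psi$ attains its maximum over $(0,b_L]$, and does so only in $(\xi_0,b_L)$.

For a maximizer $\xi$, the reports $(b,b-\xi)$ have $\mu=b-k(\xi)\ge h(b_L)$. Hence $u(\mu)\le\xi_0<\xi$, and these reports attain the bound in c).

Every optimal plan therefore falls in case c), has positive gain and gives equality in (G.1). Thus $x=\xi$ and $\hat b=\mu+k(x)=b$. Since the gain is positive and $c$ is increasing, $q_1=\hat q$. ∎
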